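\documentclass[oneside,11pt]{article}

\usepackage{amsmath,amsfonts,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\huge A Short Proof of Exact Recovery with Very Sparse Gaussian Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We revisit compressed sensing with {\em very sparse Gaussian random projections}. Li and Zhang proved that, for $\delta\leq 0.05$, their {\em tie estimator} reconstructs a $K$-sparse signal from $1.551\,eK\log(K/\delta)$ measurements with probability greater than $1-\delta$. Their proof studies the monotonicity of a function of three variables and ends by solving a transcendental equation numerically. We prove the same theorem, with the same constant and the same range of $K$ and $\delta$, by a direct estimate of a few lines. The numerical input is reduced to $e^2>7$ and $0.551\log 40>2$.\\

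\noindent The same estimate shows that $eK\left(L+\max\{2,\log(2L)\}\right)$ measurements suffice for every $0<\delta<1$, where $L=\log(K/\delta)$. This replaces $1.551$ by a factor which tends to $1$ as $K/\delta\rightarrow\infty$. We also derive their support recovery bound for the {\em absolute minimum estimator} without computing the distribution of any ratio.
\end{abstract}

\section{Introduction}

In {\em compressed sensing}~\cite{Donoho,CRT}, an unknown vector $\mathbf{x}\in\mathbb{R}^{1\times N}$ with $K\geq 1$ nonzero entries has to be reconstructed from $M$ linear measurements chosen in advance. If the design matrix is sparse, many measurements involve at most one nonzero entry of $\mathbf{x}$, and decoding can be done by looking for zeros and for repeated values. This principle underlies Sudocodes~\cite{Sudocodes} and verification decoding~\cite{ZP,EHBL}. Li and Zhang~\cite{LZ} applied it to {\em very sparse random projections}~\cite{LHC} and obtained a one-scan decoder whose sample complexity is explicit and does not depend on $N$. Our purpose is to simplify the proof of that result. The model and both estimators described below are from~\cite{LZ}.

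\subsection{The Measurements and the Ratio Statistics}

Fix the signal $\mathbf{x}$, and let $A=\{i: x_i\neq 0\}$, so that $|A|=K$. The measurements are
\begin{align}\notag
y_j=\sum_{i=1}^N x_i s_{ij}r_{ij},\hspace{0.3in} s_{ij}\sim N(0,1),\hspace{0.2in} r_{ij}\sim Bernoulli(\gamma),\hspace{0.2in} 1\leq j\leq M,
\end{align}
where all the $s_{ij}$ and $r_{ij}$ are independent. Coordinate $i$ is decoded from its {\em ratio statistics}
\begin{align}\label{eqn_ratio}
z_{ij}=\frac{y_j}{s_{ij}}=x_i+\frac{1}{s_{ij}}\sum_{t\in A\setminus\{i\}}x_ts_{tj}r_{tj},\hspace{0.3in} j\in T_i=\{j: r_{ij}=1\}.
\end{align}
We disregard the null event that some $s_{ij}$ vanishes. All logarithms are natural.

\subsection{The Two Estimators}

The {\em tie estimator} $\hat{x}_{i,tie}$ returns a value which occurs at least twice among the $z_{ij}$, $j\in T_i$. It returns $0$ if no value is repeated. Lemma~\ref{lem_ratio} shows that, almost surely, it never has to choose between two repeated values.

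The {\em absolute minimum estimator} $\hat{x}_{i,min}$ returns a ratio $z_{ij}$ of least absolute value, or $\infty$ if $T_i$ is empty. Given a threshold $\epsilon\geq 0$, the reported support is $\{i: |\hat{x}_{i,min}|>\epsilon\}$.

\subsection{Comparison with the Prior Analysis}

The main result of~\cite{LZ} is the bound for the tie estimator, which is Theorem~\ref{thm_tie} both here and in the arXiv version of that paper. The proof given there is the only earlier one we know. It first reduces the theorem to a binomial tail bound with success probability $p\geq 1/(eK)$, and we keep this reduction. Most of the work comes afterwards. Li and Zhang write $M$ as $1+\alpha$ times an auxiliary sample size and express the error through a function $T(\delta,K,\alpha)$. They compute three partial derivatives to locate its worst case at $(\delta,K)=(0.05,2)$, use monotonicity in $\alpha$, and find the root $\alpha=0.5508\ldots$ of $T(0.05,2,\alpha)=1$ numerically.

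We dispense with all of these later steps. Let $v$ be the amount by which the binomial mean exceeds $L=\log(K/\delta)$. The failure probability is at most $\delta\,(1+L+v)e^{-v}$. The hypothesis on $M$ gives $v\geq 2$ and $L\leq 2v$, and then $1+L+v\leq 1+3v<e^v$ because $7<e^2$.

Along the way we bound a binomial tail by a Poisson tail. Such comparisons are classical; see Anderson and Samuels~\cite{AS}. The case we need takes one line, which we include. The whole proof of Theorem~\ref{thm_tie} consists of Lemma~\ref{lem_ratio} and Section~\ref{sec_main}, and it relies on no cited result.

\section{Analysis of the Ratio Statistics}

We say that measurement $j$ {\em isolates} coordinate $i$ if $r_{ij}=1$ and $r_{tj}=0$ for all $t\in A\setminus\{i\}$. In that case $z_{ij}=x_i$, by (\ref{eqn_ratio}). The remaining ratios produce neither zeros nor ties.

\begin{lemma}\label{lem_ratio}
Almost surely, for every $i$ and every $j\in T_i$ which does not isolate $i$, the ratio $z_{ij}$ differs from $0$ and from all $z_{ik}$ with $k\in T_i\setminus\{j\}$.
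\end{lemma}

\noindent\textbf{Remark:}\hspace{0.2in} This observation is also used in~\cite{LZ}. In verification decoding, the corresponding fact is the absence of false verification~\cite{EHBL}.\\

\noindent\textbf{Proof of Lemma~\ref{lem_ratio}:}\hspace{0.2in} Condition on all the $r$'s, fix such a pair $(i,j)$, and pick $t\in A\setminus\{i\}$ with $r_{tj}=1$. Condition also on every Gaussian entry except $s_{tj}$. The ratios $z_{ik}$ with $k\neq j$ are now constants, while $z_{ij}$ is an affine function of $s_{tj}$ with slope $x_t/s_{ij}\neq 0$. It therefore avoids any given finite set almost surely. There are only finitely many pairs $(i,j)$. $\hfill\Box$

\section{Analysis of the Absolute Minimum Estimator}

The support recovery theorem of~\cite{LZ} follows at once from Lemma~\ref{lem_ratio}. It is not needed in Section~\ref{sec_tie}.

\begin{theorem}[Li and Zhang]\label{thm_min}
Let $K\geq 2$, $\gamma=1/K$, $0<\delta<1$, and $q=\frac{1}{K}\left(1-\frac{1}{K}\right)^K$. If
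\begin{align}\notag
M\geq \frac{\log(N/\delta)}{\log\frac{1}{1-q}},
\end{align}
then for $\epsilon=0$, and for every sufficiently small $\epsilon>0$, the reported support equals $A$ with probability greater than $1-\delta$.
\end{theorem}

\noindent\textbf{Remark:}\hspace{0.2in} As in~\cite{LZ}, this concerns the regime $\epsilon\rightarrow 0$ with the signal and all other parameters fixed. The bound is asymptotic to $eK\log(N/\delta)$ as $K\rightarrow\infty$. For $K=1$ it would be infinite.\\

\noindent\textbf{Proof of Theorem~\ref{thm_min}:}\hspace{0.2in} A coordinate $i\notin A$ can be reported only if no measurement isolates it, which has probability $(1-q)^M\leq\delta/N$. Hence the probability of an error is at most
\begin{align}\notag
\frac{N-K}{N}\,\delta+\mathbf{Pr}\left(\min_{i\in A}|\hat{x}_{i,min}|\leq\epsilon\right).
\end{align}
The first term is less than $\delta$. By Lemma~\ref{lem_ratio}, the minimum is almost surely positive, so the second term vanishes at $\epsilon=0$ and tends to $0$ as $\epsilon\rightarrow 0$. $\hfill\Box$

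\section{Analysis of the Tie Estimator}\label{sec_tie}

\subsection{The Complexity Bound}\label{sec_main}

By Lemma~\ref{lem_ratio}, almost surely a value can be repeated at coordinate $i$ only if it equals $x_i$. All zero coordinates are therefore decoded correctly, and a nonzero coordinate is decoded correctly once two measurements isolate it. For $\gamma=1/K$ and $i\in A$, the number of measurements isolating $i$ is $Binomial(M,p)$ with $p=\frac{1}{K}\left(1-\frac{1}{K}\right)^{K-1}$, where $p=1$ if $K=1$. For $M\geq 2$, the union bound over $A$ gives
\begin{align}\label{eqn_union}
\mathbf{Pr}\left(\hat{\mathbf{x}}_{tie}\neq\mathbf{x}\right)\leq K\left[(1-p)^M+Mp(1-p)^{M-1}\right]\leq K(1+Mp)(1-p)^{M-1}.
\end{align}

\begin{theorem}[Li and Zhang]\label{thm_tie}
Let $\gamma=1/K$ and $0<\delta\leq 0.05$. If
\begin{align}\notag
M\geq 1.551\,eK\log(K/\delta),
\end{align}
then $\hat{\mathbf{x}}_{tie}=\mathbf{x}$ with probability greater than $1-\delta$.
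\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm_tie}:}\hspace{0.2in} If $K=1$, the right side of (\ref{eqn_union}) is zero. For $K\geq 2$, put $L=\log(K/\delta)\geq\log 40>3.68$ and write $Mp=L+v$. Since $1/p=K\left(1+\frac{1}{K-1}\right)^{K-1}\leq eK$, we have $v\geq 0.551L$. Thus $v\geq 2$ and $L\leq 2v$.

Using $-\log(1-p)\geq p+p^2/2$ and $(M-1)p=L+v-p\geq 2$, we obtain
\begin{align}\label{eqn_poisson}
(1-p)^{M-1}\leq e^{-(M-1)p-(M-1)p^2/2}\leq e^{-Mp}=\frac{\delta}{K}\,e^{-v}.
\end{align}
Using $e^2>7$ and $e^{v-2}\geq v-1>0$, we obtain
\begin{align}\label{eqn_tangent}
e^v>7(v-1)\geq 1+3v\geq 1+L+v=1+Mp.
\end{align}
By (\ref{eqn_poisson}) and (\ref{eqn_tangent}), the right side of (\ref{eqn_union}) is less than $\delta$. $\hfill\Box$

\subsection{A Sharper Bound for All Confidence Levels}

In the preceding proof, $v$ only has to satisfy $v\geq 2$ and $e^v>1+L+v$. It can therefore be logarithmic in $L$.

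\begin{theorem}\label{thm_sharp}
Let $\gamma=1/K$, $0<\delta<1$, and $L=\log(K/\delta)$. If
\begin{align}\notag
M\geq eK\left(L+\max\{2,\log(2L)\}\right),
\end{align}
then $\hat{\mathbf{x}}_{tie}=\mathbf{x}$ with probability greater than $1-\delta$.
\end{theorem}

\noindent\textbf{Remark:}\hspace{0.2in} For $K\geq 2$ and $\delta\leq 0.05$, this bound is smaller than the one in Theorem~\ref{thm_tie}, because $L\geq\log 40$ implies both $2<0.551L$ and $\log(2L)\leq 1+2L/e^2<0.551L$. For example, at $K=1000$ and $\delta=0.01$ it asks for about $39{,}800$ measurements instead of about $48{,}500$. An iterated logarithm is natural here: isolating every nonzero coordinate twice is a version of the double Dixie cup problem of Newman and Shepp~\cite{NS}, where the same kind of term appears.\\

\noindent\textbf{Proof of Theorem~\ref{thm_sharp}:}\hspace{0.2in} Again we may assume $K\geq 2$ and write $Mp=L+v$. From $p\geq 1/(eK)$ we get $v\geq 2$ and $L\leq e^v/2$. Since $L>\log 2>1/2\geq p$, we still have $(M-1)p\geq 2$, so (\ref{eqn_poisson}) holds. The first inequality of (\ref{eqn_tangent}) gives $1+v\leq 3(v-1)<e^v/2$. Hence $1+Mp=L+(1+v)<e^v$, and the right side of (\ref{eqn_union}) is less than $\delta$. $\hfill\Box$

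\section{Conclusion}

The tie estimator succeeds when every nonzero coordinate is isolated twice. Once the expected number of isolating measurements is written as $\log(K/\delta)+v$, the bound of Li and Zhang comes down to the inequality $1+3v<e^v$ for $v\geq 2$, with no optimization over $K$ and $\delta$ and no equation to solve. The same calculation shows that asking for two isolating measurements rather than one adds only a lower-order term to $eK\log(K/\delta)$.

\end{document}
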